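# Federated Compositional Muon with $\tilde O(\epsilon^{-7/2})$ Samples for Any Number of Clients

Claude

*Autonomous unpublished manuscript*

## Abstract

We study non-convex federated compositional optimization of matrix-wise models, where each of $K$ clients has its own inner and outer function. The FedCoMuon-VR algorithm of Yan and Huang finds an $\epsilon$-stationary point with $O(K\epsilon^{-3})$ samples in total and $O(\epsilon^{-3})$ communication rounds. The best total sample bound we know under the same smoothness is $\tilde O(\min\{K\epsilon^{-3},\epsilon^{-4}\})$. We give a Muon-type algorithm that uses $\tilde O(\min\{K\epsilon^{-3},\epsilon^{-7/2}\})$ samples and $O(\epsilon^{-2})$ rounds, with no bound on client heterogeneity. It reuses its most expensive inner estimates and adds shaped Gaussian noise so that the iterates cannot overfit them. We also prove that its sample cost is optimal, up to logarithms, for the underlying task of tracking the gradient along an adaptively chosen path.

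## 1 Introduction

Robust federated learning and federated meta learning apply a nonlinear function to a client-level expectation. Plug-in gradient estimates for such objectives are biased. Yan and Huang [1] combined inner-function tracking with the orthogonalized updates of Muon [2]. Their main result, Theorem 2 of [1], gives $O(\epsilon^{-3})$ samples per client and $O(\epsilon^{-3})$ rounds under bounded heterogeneity.

In that bound, adding clients does not reduce any client's work. Averaging over clients reduces variance but not bias, so every client estimates its inner function to accuracy $\epsilon$. Multilevel Monte Carlo avoids this by spending high accuracy on only a few sampled clients. However, it rebuilds those estimates at every step and costs $\tilde O(\epsilon^{-4})$. We therefore ask: *can the total cost be pushed below both $K\epsilon^{-3}$ and $\epsilon^{-4}$ without more smoothness?*

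We show that it can. Our contributions are the following.

- We propose a multilevel federated compositional Muon algorithm, ML-FedCoMuon. It needs $O(\epsilon^{-2})$ rounds and $\tilde O(\min\{K\epsilon^{-3},\epsilon^{-7/2}\})$ samples under the assumptions of [1, Theorem 2], with the heterogeneity assumption removed. The sample gain is polynomial whenever $K\ge\epsilon^{-1/2-c}$ for a fixed $c>0$.
- With a fixed number of Newton–Schulz steps, our bounds have no explicit dependence on the dimensions. The $\tilde O(\epsilon^{-7/2})$ bound also holds for conditional stochastic optimization.
- We prove a matching lower bound for gradient tracking. For that task, both the exponent and the threshold $K\approx\epsilon^{-1/2}$ are sharp. This is not a lower bound against all optimization algorithms.

| Method | Total samples | Rounds | Remarks |
|---|---|---|---|
| FedCoMuon-VR [1] | $O(K\epsilon^{-3})$ | $O(\epsilon^{-3})$ | bounded heterogeneity |
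| MFCGD [3] | $\tilde O(K\epsilon^{-3})$ | $\tilde O(\epsilon^{-2})$ | bounded heterogeneity |
| MSVR [4] | $O(K\epsilon^{-3})$ | not federated | |
| Multilevel SGD [5] | $\tilde O(\epsilon^{-4})$ | not federated | |
| E-BSpiderBoost [6] | $O(\epsilon^{-7/2})$ | not federated | four bounded derivatives of $\nabla f$, fourth moments |
| **ML-FedCoMuon** | $\tilde O(\min\{K\epsilon^{-3},\epsilon^{-7/2}\})$ | $O(\epsilon^{-2})$ | Assumptions 1–4 only |

## 2 Related Work

### 2.1 Federated Learning

For our problem, Huang [3] already obtained $\tilde O(\epsilon^{-2})$ rounds, with $\tilde O(\epsilon^{-3})$ samples per client. Our main advance is therefore the sample bound.

Linear speedup has been reported for federated multi-level models [7, 8], including $O(K^{-1}\epsilon^{-3})$ samples per worker for a minimax model [8]. As we understand that line of work, inner maps are averaged over clients before the next map is applied, so inner errors cancel. We have not checked this against the full texts. For client-specific inner maps, Theorem 3 rules out a gradient tracker with that cost.

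### 2.2 Compositional Optimization

Our objective is also called finite-sum coupled compositional optimization. Jiang et al. [4] obtain $O(K\epsilon^{-3})$ samples, and $O(\epsilon^{-3})$ when the outer gradients are linear.

With an arbitrary distribution over clients, the problem becomes conditional stochastic optimization. Multilevel Monte Carlo gives $\tilde O(\epsilon^{-4})$ there [5], and extrapolation gives better rates under higher-order smoothness [6]. Hu et al. [9] combine multilevel estimators with variance reduction. The coarse part of our estimator follows this idea, using the SPIDER [10] and STORM [11] recursions. Under our assumptions this is not enough, because the mean-square Lipschitz constant of the multilevel estimator can grow with the finest level.

### 2.3 Muon-Based Optimization

Muon [2] orthogonalizes a matrix momentum. Kim and Oh [12] analyze it with finitely many Newton–Schulz steps, and Qian et al. [13] study variance-reduced federated versions for single-level objectives. We use only two elementary properties of the orthogonalization, stated in (2).

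### 2.4 Adaptive Data Analysis

Adding noise lets one sample answer $q$ adaptive queries with overhead about $\sqrt q$ [14, 15]. Hassidim et al. [16] apply this principle to the internal randomness of an algorithm, as we do. Using auxiliary gradients to confine the noise to a useful subspace comes from private optimization [17]. Livni [18] proves lower bounds for adaptive gradient queries in convex optimization.

Our lower bound adapts the encrypted interactive fingerprinting attack of [19, 20], the fingerprinting lemma of [21], and the rarely informative oracle of [22]. The new ingredients are a multilevel estimator with reusable fine levels, a spectral filter that makes reuse dimension-free under second moments only, and a smooth compositional encoding of the attack.

**Notation.** We identify $\mathbb R^{m\times n}$ with $\mathbb R^{mn}$, so Jacobians are $mn\times d$ matrices. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices. We write $a\lesssim b$ if $a\le Cb$, where $C$ depends only on the constants $\sigma_g,C_g,C_f,L_g,L_f$ below.

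## 3 Preliminaries

We consider
$$
\min_{W\in\mathbb R^{m\times n}}F(W)=\frac1K\sum_{k=1}^K f^k(g^k(W)),\tag{1}
$$
where $g^k(W)=\mathbb E_\xi\, g^k(W;\xi)\in\mathbb R^d$ and $f^k(y)=\mathbb E_\zeta f^k(y;\zeta)$. The laws of $\xi$ and $\zeta$ depend on $k$. A *sample* is one independent draw of $\xi$ or $\zeta$. Our algorithms evaluate each sample at no more than four points.

The following conditions hold for all clients and all arguments.

**Assumption 1 (Finite gap).** $F(W_0)-\inf F\le\Delta<\infty$.

**Assumption 2 (Unbiased oracles).** The oracles $g^k(W;\xi)$, $\nabla g^k(W;\xi)$ and $\nabla f^k(y;\zeta)$ are unbiased, and $\mathbb E\|g^k(W;\xi)-g^k(W)\|^2\le\sigma_g^2$.

**Assumption 3 (Second moments).** $\mathbb E\|\nabla g^k(W;\xi)\|^2\le C_g^2$ and $\mathbb E\|\nabla f^k(y;\zeta)\|^2\le C_f^2$.

**Assumption 4 (Mean-square smoothness).**
$$
\begin{aligned}
\mathbb E\|g^k(W;\xi)-g^k(W';\xi)\|^2&\le C_g^2\|W-W'\|^2,\\
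\mathbb E\|\nabla g^k(W;\xi)-\nabla g^k(W';\xi)\|^2&\le L_g^2\|W-W'\|^2,\\
\mathbb E\|\nabla f^k(y;\zeta)-\nabla f^k(y';\zeta)\|^2&\le L_f^2\|y-y'\|^2.
\end{aligned}
$$

These conditions are contained in Assumptions 1–3 and 6 of [1]. We do not use its Assumption 7, which bounds heterogeneity.

Throughout, $q=2^h$ with $h\ge4$ even. An *epoch* consists of the times $t=0,\dots,q-1$.

**Definition 1 (Gradient tracking).** A *path rule* chooses $W_0$. After seeing estimates $M_0,\dots,M_t$, it chooses $W_{t+1}$ with $\|W_{t+1}-W_t\|\le1/q$. It may know the instance and use its own independent randomness. A *tracker* receives $W_t$, draws samples, and returns $M_t$. It has *error* $\alpha$ if $\mathbb E\|M_t-\nabla F(W_t)\|\le\alpha$ for every $t<q$ and every path rule.

## 4 Multilevel Federated Compositional Muon Methods

### 4.1 ML-FedCoMuon Algorithm

Let $\mathcal O$ be a map on matrices such that, for some $\kappa\ge1$,
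$$
\langle M,\mathcal O(M)\rangle\ge\|M\|,\qquad\|\mathcal O(M)\|\le\kappa.\tag{2}
$$
The exact factor $UV^\top$ used in [1] satisfies (2) with $\kappa=\sqrt{\min\{m,n\}}$. The result of $s$ Newton–Schulz steps $X\mapsto(3X-XX^\top X)/2$, started at $M/\|M\|$, satisfies it with $\kappa=(3/2)^s$ (Lemma 1). We set $\mathcal O(0)=0$.

> **Algorithm 1 (ML-FedCoMuon).** Input: $W_0$, $q$, and a multiple $T$ of $q$.
>
> For $t=0,\dots,T-1$:
> 1. If $q$ divides $t$, start a new tracker with fresh randomness. Use the full tracker if $K\le h^5\sqrt q$, and the multilevel tracker otherwise.
> 2. Broadcast $W_t$ and obtain $M_t$ from the tracker.
> 3. Set $W_{t+1}=W_t-\mathcal O(M_t)/(\kappa q)$.
>
> Output a uniformly random element of $W_0,\dots,W_{T-1}$.

Both trackers use *inner estimates* $u_t^\ell$ of $g^k(W_t)$ at levels $\ell\in\{0,\dots,2h\}$. Time is counted from the start of the epoch.

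- For $\ell<h$, $u_t^\ell$ is the average of $g^k(W_t;\xi)$ over one batch of $2^\ell$ samples. The same batch serves all $t$.
- For $\ell\ge h$, $u_0^\ell$ is the average of $g^k(W_0;\xi)$ over $2^\ell$ samples. Then $u_t^\ell-u_{t-1}^\ell$ is the average of $g^k(W_t;\xi)-g^k(W_{t-1};\xi)$ over $2^\ell/q$ fresh samples.

A level-$\ell$ estimate uses at most $2^{\ell+1}$ samples in an epoch.

The **full tracker** is a standard nested SPIDER estimator. Every client maintains $u_t=u_t^{2h}$. Put $\Gamma_t^k=\nabla g^k(W_t;\xi)\nabla f^k(u_t;\zeta)$. Then $M_0$ averages $\Gamma_0^k$ over all clients and $q^2$ fresh pairs $(\xi,\zeta)$ per client. The increment $M_t-M_{t-1}$ averages $\Gamma_t^k-\Gamma_{t-1}^k$ over all clients and $q$ fresh pairs per client, with the same pair in both terms.

### 4.2 Multilevel Tracker

**Probes.** A probe draws a uniform client $k$ and, independently, a level $\ell$.

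- A *coarse* probe draws $\ell\in\{0,\dots,h\}$ with probability $p_\ell=2^{-\ell-1}$.
- A *fine* probe draws $\ell\in\{h+1,\dots,2h\}$ with probability $p_\ell=2^{h-\ell}$.

The probe builds independent estimates $u^\ell$ and $u^{\ell-1}$ on client $k$. At time $t$ it draws a fresh pair $(\xi,\zeta)$ and outputs
$$
X_t=\nabla g^k(W_t;\xi)\,v_t,\qquad
v_t=\frac{\nabla f^k(u_t^\ell;\zeta)-\nabla f^k(u_t^{\ell-1};\zeta)}{p_\ell}.\tag{3}
$$
For $\ell=0$ the subtracted term is omitted. With the leftover probability no level is drawn, and $v_t=0$.

Coarse probes are cheap, so each is used once. A coarse probe created at time $t\ge1$ builds its estimates along the stored path $W_0,\dots,W_t$. It also returns $X_t^-$, which is (3) at time $t-1$ with the same $(\xi,\zeta)$.

Fine probes are expensive to start, so we keep them for the whole epoch. The path then depends on their errors. We limit this dependence by adding noise. Isotropic noise would cost a factor of the dimension, so we shape it with a sketch.

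**Sketch.** A sketch at $W_t$ is $B=P^{-1/2}[c_1,\dots,c_P]$, where $c_i=\nabla g^{k_i}(W_t;\xi_i)z_i$. The columns are independent. Each uses a uniform client $k_i$, a fresh sample $\xi_i$, and an independent $z_i\sim\mathcal N(0,I_d)$.

**Filters.** Let $R=h^{5/2}$ and $\mathcal R=\{2^i:-h\le i\le h\}$. For $\|X\|\le q$, let $r(X)$ be the least element of $\mathcal R$ that is at least $\|X\|$. Partition $[0,\infty)$ into
$$
I_{-1}(r)=\Big[0,\frac rR\Big],\qquad
I_j(r)=\Big(\frac{2^jr}R,\frac{2^{j+1}r}R\Big]\ \ (0\le j<h),\qquad
I_h(r)=\Big(\frac{2^hr}R,\infty\Big).
$$
Let $\Pi_B(I)$ be the orthogonal projection onto the eigenspaces of $(BB^\top)^{1/2}$ with eigenvalues in $I$. Define
$$
\Phi_j(B,X)=\Pi_B\big(I_j(r(X))\big)X\quad\text{if }\|X\|\le q,
$$
and $\Phi_j(B,X)=0$ otherwise.

> **Algorithm 2 (Multilevel tracker).** Set $\beta=q^{-1/2}$, $P=h^3q$ and $N=8h^3q^{3/2}$. Create independent fine probes $(j,i)$ for $0\le j\le h$ and $1\le i\le N$.
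>
> For $t=0,\dots,q-1$:
> 1. If $t=0$, let $A_0$ be the average output of $hq^2$ new coarse probes. Otherwise use $hq^{3/2}$ new coarse probes to set
> $$A_t=(1-\beta)A_{t-1}+\operatorname{avg}\big(X_t-(1-\beta)X_t^-\big).$$
> 2. Advance the fine probes and collect their outputs $X_t^{j,i}$. Draw a new sketch $B_t$ and a new $Z_t\sim\mathcal N(0,I_P)$.
> 3. Return $M_t=A_t+E_t$, where
> $$E_t=\sum_{j=0}^h\frac1N\sum_{i=1}^N\Phi_j(B_t,X_t^{j,i})+\frac1qB_tZ_t.$$

Clients compute the probe outputs and sketch columns, and the server does the rest. For either tracker, each step takes one communication round.

## 5 Convergence Analysis

The proofs are in the appendices.

### 5.1 Convergence Properties of ML-FedCoMuon

**Theorem 1 (Tracking).** *Under Assumptions 2–4, both trackers have error $C_0/q$, where $C_0$ depends only on $\sigma_g,C_g,C_f,L_g,L_f$. In one epoch, the full tracker uses $O(Kq^2)$ samples. The multilevel tracker uses $O(h^5q^{5/2})$ samples in expectation.*

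**Theorem 2 (Main result).** *Under Assumptions 1–4 and (2), Algorithm 1 satisfies*
$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(W_t)\|\le\frac{\kappa q\Delta}{T}+\frac{\kappa(4C_0+L_F)}{2q},
\qquad L_F=C_fL_g+C_g^2L_f.\tag{4}
$$
*Let $0<\epsilon\le\min\{1,\Delta\}$. Take the least power of four with $q\ge\max\{16,\kappa(4C_0+L_F)/\epsilon\}$, and take $T=q\lceil2\kappa\Delta/\epsilon\rceil$. Then the output satisfies $\mathbb E\|\nabla F(W)\|\le\epsilon$ after $T\lesssim\kappa^2\Delta\epsilon^{-2}$ rounds. The expected total number of samples is*
$$
\mathcal S\lesssim\Delta\min\left\{K\Big(\frac\kappa\epsilon\Big)^3,\ \Big(\frac\kappa\epsilon\Big)^{7/2}\log^5\frac{2\kappa}\epsilon\right\}.
$$
*The expected number of samples on the busiest client is $O(\mathcal S/K+\kappa^2\epsilon^{-2}\log K)$.*

**Remark 1 (Complexity per client).** Fix $\kappa$ and $\Delta$. For $\epsilon^{-1/2}\le K\le\epsilon^{-3/2}$, the busiest client uses $\tilde O(\epsilon^{-7/2}/K)$ samples, so its work falls linearly in $K$. At $K=\epsilon^{-3/2}$, the samples per client and the rounds are both $\tilde O(\epsilon^{-2})$. In [1], both are $O(\epsilon^{-3})$.

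**Remark 2 (Conditional stochastic optimization).** Algorithm 2 and its analysis access clients only through independent draws of $k$. The total bound $\tilde O(\epsilon^{-7/2})$ therefore holds for $F(W)=\mathbb E_kf^k(g^k(W))$ with any distribution of $k$, under Assumptions 1–4.

**Remark 3 (Other costs).** The theorem counts samples and rounds, not bits or running time. Algorithm 2 uploads $\tilde O(q^{3/2})$ model-sized messages per round on average, summed over all clients. Clients also store the iterates of the current epoch. Because of the factor $h^5$, the sample gain is asymptotic.

### 5.2 Optimality of the Tracker

**Theorem 3 (Lower bound for tracking).** *Let $K\ge36^2$ and $q=2^h$ with $h\ge4$ even. In sufficiently large dimension, there is a finite family of instances satisfying Assumptions 1–4 with absolute constants for which the following holds. Any tracker with error $1/(36q)$ on the whole family uses at least*
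$$
\frac1{90}\,q^2\min\{K,\sqrt q\}
$$
*samples in expectation, for some instance and path rule. This holds even if the tracker selects clients adaptively and evaluates each sample at arbitrarily many points.*

**Remark 4 (Tightness).** Subdividing each step into a constant number of shorter steps reduces the error in Theorem 1 to $1/(36q)$, at a constant factor in cost. The sample complexity of gradient tracking is therefore $\tilde\Theta(q^2\min\{K,\sqrt q\})$.

## 6 Conclusion

We reduced the total sample complexity of federated compositional optimization to $\tilde O(\min\{K\epsilon^{-3},\epsilon^{-7/2}\})$, with $O(\epsilon^{-2})$ rounds and no heterogeneity assumption. Theorem 3 shows that a better general-purpose tracker could save only logarithms. For finding a stationary point by any method, the gap between $\epsilon^{-7/2}$ and the single-level rate $\epsilon^{-3}$ [10, 22] remains open.

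## Appendix A. Convergence Analysis of ML-FedCoMuon

**Lemma 1 (Smoothness and orthogonalization).** *The function $F$ is $L_F$-smooth, and both maps in Section 4.1 satisfy (2).*

*Proof.* By Jensen's inequality, $\|\nabla g^k\|\le C_g$ and $\|\nabla f^k\|\le C_f$. Likewise, $g^k$, $\nabla g^k$ and $\nabla f^k$ are Lipschitz with constants $C_g$, $L_g$ and $L_f$. Hence $\nabla g^k(W)\nabla f^k(g^k(W))$ is $L_F$-Lipschitz.

For the exact factor, $\langle M,UV^\top\rangle$ is the nuclear norm of $M$, which is at least $\|M\|$. Also, $\|UV^\top\|^2=\operatorname{rank}M$.

A Newton–Schulz step preserves singular vectors. It sends a singular value $\sigma\in[0,1]$ to $\sigma(3-\sigma^2)/2\in[\sigma,\min\{1,3\sigma/2\}]$. The initial singular values have squares summing to one, so both parts of (2) follow. ∎

Below, a *fixed path* is a deterministic sequence with steps of length at most $1/q$.

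**Lemma 2 (Inner estimates).** *On a fixed path,*
$$
\mathbb E\|u_t^\ell-g^k(W_t)\|^2\le(\sigma_g^2+C_g^2)2^{-\ell},\qquad
\mathbb E\|u_t^\ell-u_{t-1}^\ell\|^2\le C_g^2q^{-2}.
$$
*For $\ell\ge h$, the same bounds hold on an adaptive path if the samples of step $t$ are drawn after $W_t$ is chosen.*

*Proof.* The second bound follows from Assumption 4 and Jensen's inequality. For $\ell<h$, the first is the variance bound for a sample mean.

For $\ell\ge h$, the error is a martingale with initial variance at most $\sigma_g^22^{-\ell}$. It has fewer than $q$ increments, each with variance at most $C_g^2q^{-2}\cdot q2^{-\ell}$. ∎

For a fixed path, define
$$
G_t^\ell=\frac1K\sum_{k=1}^K\nabla g^k(W_t)\,\mathbb E\nabla f^k(u_t^\ell),\qquad D_t=G_t^{2h}-G_t^h,
$$
where the $k$th term uses an estimate on client $k$. These are deterministic functions of $W_0,\dots,W_t$. On a random path, we evaluate the same functions at the realized points. By Lemma 2, every path satisfies
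$$
\|G_t^{2h}-\nabla F(W_t)\|\lesssim1/q.\tag{5}
$$

**Lemma 3 (Probe moments).** *On a fixed path, a coarse probe satisfies*
$$
\mathbb EX_t=G_t^h,\quad\mathbb EX_t^-=G_{t-1}^h,\quad
\mathbb E\|X_t\|^2\lesssim h,\quad\mathbb E\|X_t-X_t^-\|^2\lesssim1/q.
$$
*A fine probe satisfies $\mathbb EX_t=D_t$ and $\mathbb E[\|v_t\|^2\mid k]\le V$ for a number $V\lesssim h/q$. In particular, $\mathbb E\|X_t\|^2\lesssim h/q$.*

*Proof.* Given $k$, the sample $\xi$ in (3) is independent of $v_t$. The formulas for the means follow by telescoping over $\ell$.

Let $d_t^\ell$ be the numerator of $v_t$. Lemma 2 and Assumptions 3–4 give
$$
\mathbb E\|d_t^\ell\|^2\lesssim2^{-\ell},\qquad\mathbb E\|d_t^\ell-d_{t-1}^\ell\|^2\lesssim q^{-2},
$$
where the second bound uses a common $\zeta$. Thus $\mathbb E[\|v_t\|^2\mid k]\lesssim\sum_\ell2^{-\ell}/p_\ell$. This sum is $2(h+1)$ for a coarse probe and $h/q$ for a fine probe.

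For a coarse probe, let $v_t^-$ be the vector used in $X_t^-$. Then
$$
\mathbb E[\|v_t-v_t^-\|^2\mid k]\lesssim q^{-2}\sum_{\ell\le h}p_\ell^{-1}\lesssim1/q.
$$
Finally,
$$
X_t-X_t^-=\big(\nabla g^k(W_t;\xi)-\nabla g^k(W_{t-1};\xi)\big)v_t+\nabla g^k(W_{t-1};\xi)(v_t-v_t^-),
$$
whose second moment is $\lesssim h/q^2+1/q\lesssim1/q$. ∎

**Lemma 4 (Coarse part).** *For every path rule, $\mathbb E\|A_t-G_t^h\|^2\lesssim q^{-2}$.*

*Proof.* Put $e_t=A_t-G_t^h$. Lemma 3 gives $\mathbb E\|e_0\|^2\lesssim q^{-2}$.

For $t\ge1$, condition on the history through the choice of $W_t$. The new coarse probes then see a fixed path. By Lemma 3, $e_t-(1-\beta)e_{t-1}$ is the centered average of $hq^{3/2}$ independent copies of
$$
\beta X_t+(1-\beta)(X_t-X_t^-).
$$
This vector has second moment $\lesssim h/q$. Therefore
$$
\mathbb E\|e_t\|^2\le(1-\beta)\mathbb E\|e_{t-1}\|^2+O(q^{-5/2}).
$$
Summing the recursion with $\beta=q^{-1/2}$ proves the claim. ∎

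The next lemma shows that fine probes are small, on average, in the directions where the sketch is small.

**Lemma 5 (Sketch bound).** *Fix a path and a time $t$. Let $X$ be the output of a fine probe and $B$ an independent sketch. For $-1\le j\le h$,*
$$
\mathbb E_B\sup_{\|w\|\le1}\mathbb E_X|\langle w,\Phi_j(B,X)\rangle|\lesssim\frac{2^j/h+1}{q}.\tag{6}
$$

*Proof.* For $j=h$, the left side is at most $\mathbb E\|X\|\lesssim\sqrt{h/q}\lesssim1/h$, as required. Assume $j<h$.

Write $X=Jv$ with $J=\nabla g^k(W_t;\xi)$. For $r\in\mathcal R$, set
$$
\mathcal E_r=\{\|X\|\le q,\ r(X)=r\},\qquad
\psi_r(k,J)=\mathbb E[\|v\|\mathbf 1_{\mathcal E_r}\mid k,J].
$$
Since $v$ and $J$ are independent given $k$, Cauchy–Schwarz gives
$$
\psi_r(k,J)^2\le V\,\mathbb P(\mathcal E_r\mid k,J).\tag{7}
$$
Let $c=Jz$ with an independent standard Gaussian $z$. Then $\|J^\top w\|=\sqrt{\pi/2}\,\mathbb E_z|\langle w,c\rangle|$, and so
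$$
\mathbb E\big[|\langle w,X\rangle|\mathbf 1_{\mathcal E_r}\big]\le\mathbb E\big[\psi_r\|J^\top w\|\big]\le2\,\mathbb E|\langle w,\psi_rc\rangle|.\tag{8}
$$

The sketch is built from independent copies $(k_i,J_i,z_i)$ of $(k,J,z)$. Put $\psi_{r,i}=\psi_r(k_i,J_i)$, and define
$$
\theta_r^2=\frac1P\sum_i\psi_{r,i}^2,\qquad
\omega_r=\sup_{\|w\|\le1}\Big(\mathbb E|\langle w,\psi_rc\rangle|-\frac1P\sum_i|\langle w,\psi_{r,i}c_i\rangle|\Big).
$$
By (8) and Cauchy–Schwarz, simultaneously for all $\|w\|\le1$,
$$
\mathbb E_X\big[|\langle w,X\rangle|\mathbf 1_{\mathcal E_r}\big]\le2\theta_r\|B^\top w\|+2\omega_r.
$$
Apply this to $w_r=\Pi_B(I_j(r))w$, which satisfies $\|B^\top w_r\|\le2^{j+1}r/R$. Summing over $r$ gives
$$
\sup_{\|w\|\le1}\mathbb E_X|\langle w,\Phi_j(B,X)\rangle|\le\frac{2^{j+2}}R\sum_rr\theta_r+2\sum_r\omega_r.\tag{9}
$$

For the first sum, (7) gives $\mathbb E\theta_r^2\le V\,\mathbb P(\mathcal E_r)$. Also, $r(X)^2\le4\|X\|^2+q^{-2}$. Hence
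$$
\mathbb E\sum_rr\theta_r\le\Big((2h+1)V\sum_rr^2\,\mathbb P(\mathcal E_r)\Big)^{1/2}\lesssim\frac{h^{3/2}}q.
$$

For the second sum we use two standard facts [23]. Symmetrization bounds an expected uniform deviation by twice the corresponding average with independent random signs $\varepsilon_i$. Contraction states that $\mathbb E\sup_{x\in\mathcal X}\sum_i\varepsilon_i|x_i|\le\mathbb E\sup_{x\in\mathcal X}\sum_i\varepsilon_ix_i$ for every bounded $\mathcal X\subset\mathbb R^P$. With $\psi_r^2\le V$, they give
$$
\mathbb E\omega_r\le2\,\mathbb E\Big\|\frac1P\sum_i\varepsilon_i\psi_{r,i}c_i\Big\|\le2C_g\sqrt{V/P}\lesssim\frac1{hq}.
$$
Substituting both estimates into (9), with $R=h^{5/2}$, proves (6). ∎

We next record the form of the Gaussian mechanism's stability that we need.

**Lemma 6 (Gaussian stability).** *Let $t<q$ and $0<\delta\le1$. Let $Z_0,\dots,Z_t$ be independent standard Gaussian vectors, and define*
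$$
Y_s=\mu_s(Y_{<s})+Z_s,\qquad Y_s'=\mu_s'(Y_{<s}')+Z_s.
$$
*Suppose $\|\mu_s(y)-\mu_s'(y)\|\le\delta/(4\sqrt{hq})$ for all $s$ and $y$. Then every measurable $\varphi$ with $|\varphi|\le q$ satisfies*
$$
\mathbb E\varphi(Y)-\mathbb E\varphi(Y')\le2\delta\,\mathbb E|\varphi(Y')|+q^{-3}.
$$

*Proof.* Put $d_s=(\mu_s-\mu_s')(Y_{<s}')$ and $\gamma=\delta/(4\sqrt h)$. Let $H=\sum_s\langle d_s,Z_s\rangle$ and $U=\sum_s\|d_s\|^2\le\gamma^2$. The density of $Y$ relative to $Y'$, evaluated at $Y'$, is $L=e^{H-U/2}$. The left side of the claim equals $\mathbb E[(L-1)\varphi(Y')]$.

Successive conditioning gives $\mathbb Ee^{\lambda H-\lambda^2U/2}=1$ for every real $\lambda$. It follows that
$$
\mathbb P(|H|>\delta)\le2e^{-\delta^2/(2\gamma^2)}=2e^{-8h},\qquad
\mathbb E(L-1)^2\le e^{\gamma^2}-1\le\tfrac12.
$$
On $\{|H|\le\delta\}$, we have $|L-1|\le e^{1.01\delta}-1\le2\delta$. By Cauchy–Schwarz, the complementary event contributes at most $qe^{-4h}\le q^{-3}$. ∎

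**Lemma 7 (Fine part).** *For every path rule, $\mathbb E\|E_t-D_t\|\lesssim1/q$.*

*Proof.* Let $B^\dagger$ denote the pseudoinverse. For $j\ge0$, the vector $\Phi_j(B,X)$ lies in the range of $B$ and involves only singular values above $2^jr(X)/R$. Thus
$$
\|B^\dagger\Phi_j(B,X)\|\le R2^{-j}.\tag{10}
$$
We can therefore write $E_s=B_sY_s/q$, where
$$
Y_s=\frac qN\sum_{j=0}^h\sum_{i=1}^NB_s^\dagger\Phi_j(B_s,X_s^{j,i})+Z_s.
$$

Let $w$ be the unit vector along $E_t-D_t$, or zero if this difference vanishes. Let $\mathbb E_X$ denote expectation over an independent fine probe run on the realized path. Put $\bar\Phi_j=\mathbb E_X\Phi_j(B_t,X)$. By Lemma 3,
$$
D_t=\sum_{j=-1}^h\bar\Phi_j+\mathbb E_X[X\mathbf 1_{\|X\|>q}].
$$
Consequently,
$$
\|E_t-D_t\|\le\frac{\|B_tZ_t\|}q+\|\bar\Phi_{-1}\|+\frac{\mathbb E_X\|X\|^2}q
+\sum_{j=0}^h\frac1N\sum_{i=1}^N\big\langle w,\Phi_j(B_t,X_t^{j,i})-\bar\Phi_j\big\rangle.\tag{11}
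$$
The sketch $B_t$ is fresh given $W_0,\dots,W_t$, so Lemma 5 applies conditionally on this path. Each of the first three terms has expectation $\lesssim1/q$. This follows from $\mathbb E\|B_tZ_t\|^2\le C_g^2$, Lemma 5 with $j=-1$, and Lemma 3, respectively.

It remains to bound the last sum. Fix $(j,i)$. Let $S$ be the *seed* of this probe: its client, its level, and all the samples it uses in the epoch. Its output is a deterministic function $X_t(S;W_0,\dots,W_t)$. Consider a second run in which $S$ is replaced by an independent copy $S'$, with all other randomness unchanged.

Condition on all randomness except the vectors $Z_s$, including $S$ and $S'$. The fine probes affect the returned estimates only through $Y$. By induction, $W_s$, $A_s$ and $B_s$ are therefore the same functions of $Y_{<s}$ in both runs. The same holds for the outputs of all other fine probes. By (10), for any common history $Y_{<s}$, the two conditional means of $Y_s$ differ by at most
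$$
\frac{2qR2^{-j}}N=\frac{2^{-j}}{4\sqrt{hq}}.
$$
The vector $w$ is also the same function of $Y_{\le t}$ in both runs. Apply Lemma 6 with $\delta=2^{-j}$ to
$$
\varphi(Y_{\le t})=\big\langle w,\Phi_j\big(B_t,X_t(S;W_0,\dots,W_t)\big)\big\rangle,
$$
which is bounded by $q$ in absolute value. Then remove the conditioning.

The second run has the same law as the first and is independent of $S$. Hence $\mathbb E\varphi(Y')=\mathbb E\langle w,\bar\Phi_j\rangle$, and $\mathbb E|\varphi(Y')|$ is bounded by (6). We obtain
$$
\mathbb E\big\langle w,\Phi_j(B_t,X_t^{j,i})-\bar\Phi_j\big\rangle\lesssim\frac{1/h+2^{-j}}q+q^{-3}.
$$
The sum of these bounds over $0\le j\le h$ is $O(1/q)$. Substituting into (11) completes the proof. ∎

**Proof of Theorem 1.** For the multilevel tracker,
$$
M_t-\nabla F(W_t)=(A_t-G_t^h)+(E_t-D_t)+(G_t^{2h}-\nabla F(W_t)).
$$
Lemma 4, Lemma 7 and (5) bound the expected norm of each term by $O(1/q)$.

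The two inner estimates of a level-$\ell$ probe use at most $3\cdot2^\ell$ samples, and each output uses two more. A coarse probe thus costs $O(h)$ in expectation. A fine probe costs at most $3hq+2q$ in expectation over the whole epoch. Adding the coarse probes, fine probes and sketches gives
$$
O\big(h\,(hq^2+hq^{5/2})+(h+1)N\,hq+qP\big)=O(h^5q^{5/2}).
$$

For the full tracker, let $\bar G_t=K^{-1}\sum_k\nabla g^k(W_t)\nabla f^k(u_t)$, with each client's own $u_t$. Lemma 2 gives $\mathbb E\|\bar G_t-\nabla F(W_t)\|\lesssim1/q$.

The sequence $M_t-\bar G_t$ is a martingale with initial variance $O(q^{-2})$. Assumptions 3–4 and Lemma 2 give $\mathbb E\|\Gamma_t^k-\Gamma_{t-1}^k\|^2\lesssim q^{-2}$, so each increment has variance $O(q^{-3})$. Hence $\mathbb E\|M_t-\bar G_t\|^2\lesssim q^{-2}$. Each client uses $O(q^2)$ samples. ∎

**Proof of Theorem 2.** By (2), every step has length at most $1/q$. Conditionally on the start of an epoch, Algorithm 1 is therefore a path rule, and Theorem 1 applies.

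Put $e_t=M_t-\nabla F(W_t)$. Again by (2),
$$
\langle\nabla F(W_t),\mathcal O(M_t)\rangle\ge\|M_t\|-\kappa\|e_t\|\ge\|\nabla F(W_t)\|-2\kappa\|e_t\|.
$$
Lemma 1 now gives
$$
F(W_{t+1})\le F(W_t)-\frac{\|\nabla F(W_t)\|}{\kappa q}+\frac{2\|e_t\|}q+\frac{L_F}{2q^2}.
$$
Taking expectations and summing proves (4). The stated parameters make each term on its right side at most $\epsilon/2$. There are $O(\kappa\Delta/\epsilon)$ epochs. Each costs $O(q^2\min\{K,h^5\sqrt q\})$ samples in expectation, and $q\lesssim\kappa/\epsilon$. This proves the round bound and the total sample bound.

With the full tracker, all clients have the same load. With the multilevel tracker, regard each probe and each sketch column as a job. The job costs are independent and at most $4q^2$, and each job goes to an independent uniform client. Let $\mathcal S_k$ be the load of client $k$. Since $e^x\le1+2x$ on $[0,1]$,
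$$
\mathbb E\exp\Big(\frac{\mathcal S_k}{4q^2}\Big)\le\exp\Big(\frac{2\mathcal S}{4q^2K}\Big).
$$
Summing over $k$ and applying Jensen's inequality gives $\mathbb E\max_k\mathcal S_k\le2\mathcal S/K+4q^2\log K$. ∎

## Appendix B. Lower Bound for Gradient Tracking

In the construction, each client holds a secret that takes about $q^2$ samples to discover. The path rule asks questions encrypted with these secrets, and it stops using any client whose data has noticeably influenced the answers. Notation other than $q$ and $K$ is local to this appendix.

**Instances.** Put $\nu=\sqrt q$, $Q=q/4$ and $\mathcal P=\mathbb Z_3^Q$. Represent $\mathbb Z_3$ by $\{-1,0,1\}$. An instance is indexed by secrets $\pi_1,\dots,\pi_K\in\mathcal P$. The tracker may know everything except these secrets.

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1/16]$ and $0$ on $[1/8,\infty)$. In any dimension, let $\rho(u)=\chi(\|u\|^2)$. Write $e_c$ for standard basis vectors.

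For $W=(x,y,z)\in\mathbb R\times\mathbb R\times\mathbb R^{\mathcal P^K}$ and $\xi\sim\operatorname{Bernoulli}(q^{-2})$, set
$$
g^k(W;\xi)=\Big(x,\ y,\ \frac1q\sum_{c\in\mathcal P^K}\rho(2\nu z-e_c)\,e_{c_k},\ q\xi\,e_{\pi_k}\Big)
\in\mathbb R\times\mathbb R\times\mathbb R^{\mathcal P}\times\mathbb R^{\mathcal P}.
$$
All clients share the deterministic outer function
$$
f(u)=\frac{u_1}q\sum_{j=1}^Q\ \sum_{c,\pi\in\mathcal P}[c_j-\pi_j]\;\rho\big(qu-(0,j,e_c,e_\pi)\big),
$$
where $[\cdot]\in\{-1,0,1\}$ is the residue modulo $3$.

**Lemma 8 (Regularity and decoding).** *These instances satisfy Assumptions 1–4 with absolute constants. For $c\in\mathcal P^K$ and $1\le j\le Q$,*
$$
q\,\partial_xF\Big(0,\frac jq,\frac{e_c}{2\nu}\Big)=\frac1K\sum_{k=1}^K[c_{k,j}-\pi_{k,j}].\tag{12}
$$

*Proof.* The values, gradient norms and Hessian operator norms of $\rho(u)$ and $u_1\rho(u)$ are bounded independently of the dimension. In each sum, the centers are at distance at least $1$ from each other, so the supports are disjoint.

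Each term of $f$ is obtained from $u_1\rho(u)$ by a translation, a scaling of the argument by $q$, and a factor of size at most $q^{-2}$. So $f$, its gradient and its Hessian are bounded.

Near any point, the third block of $g^k$ has at most one nonzero coordinate. Its Jacobian has Frobenius norm $O(\nu/q)$ and Lipschitz constant $O(\nu^2/q)=O(1)$. The last block does not depend on $W$. It has mean $e_{\pi_k}/q$ and variance at most $1$.

At the point in (12), we have $qg^k(W)=(0,j,e_{c_k},e_{\pi_k})$. Near this value, $f(u)=[c_{k,j}-\pi_{k,j}]u_1/q$, which gives (12). ∎

**Lemma 9 (Fingerprinting identity, cf. [21]).** *Let $p$ be uniform on $[-1,1]$. Given $p$, let $b_1,\dots,b_s\in\{\pm1\}$ be independent with mean $p$. Then every function $a(b)$ satisfies*
$$
\mathbb E\Big[a(b)\sum_i(b_i-p)\Big]=2\,\mathbb E[p\,a(b)].
$$

*Proof.* Let $\phi(p)=\mathbb E[a(b)\mid p]$. Differentiating $\prod_i(1+pb_i)/2$ gives
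$$
(1-p^2)\phi'(p)=\mathbb E\Big[a(b)\sum_i(b_i-p)\,\Big|\,p\Big].
$$
Integrate by parts over $[-1,1]$. ∎

**Proof of Theorem 3.** Draw the secrets independently and uniformly. It suffices to prove the bound on average over them.

*The path rule.* For each $j\le Q$, independently draw $p_j$ and bits $(b_{k,j})_{k\le K}$ as in Lemma 9. Start at $W_0=0$, and give each client a score $s_k=0$. Divide the indices $j$ into consecutive blocks of length $\nu$. In each block, do the following.

1. Declare client $k$ *active* for the block if $|s_k|\le3\nu$ at its start.
2. For $j$ in the block, set $c_{k,j}=\pi_{k,j}+b_{k,j}\mathbf 1\{k\text{ active}\}$ in $\mathbb Z_3$. Set all other entries of $c$ to zero.
3. Move $z$ to $e_c/(2\nu)$ in $\nu$ equal steps.
4. For each $j$ in the block in turn, move $y$ to $j/q$. Let $a_j$ be $q$ times the $x$-coordinate of the tracker's answer, clipped to $[-1,1]$. Add $a_j(b_{k,j}-p_j)$ to the score of every active client $k$.

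All steps have length at most $1/q$, and there are $q/2$ of them. The path then stays fixed. Inactive clients remain inactive, and $|s_k|\le5\nu$ at all times. By (12) and the assumed accuracy,
$$
\mathbb E\Big|a_j-\frac1K\sum_{k\text{ active}}b_{k,j}\Big|\le\frac1{36}.\tag{13}
$$

Call a client *exposed* once one of its samples has $\xi=1$. Until then, its sample functions do not depend on its secret. Let $I$ be the final set of exposed clients. Each new sample has $\xi=1$ with conditional probability $q^{-2}$, so
$$
\mathbb E[\text{number of samples}]\ge q^2\,\mathbb E|I|.\tag{14}
$$
If $\mathbb E|I|\ge K/36$, we are done. Assume from now on that $\mathbb E|I|<K/36$.

*Unexposed clients rarely become inactive.* Define
$$
U_{k,j}=a_j\,\mathbf 1\{k\text{ is active and unexposed when }a_j\text{ is given}\},\qquad
s'_{k,j}=\sum_{i\le j}U_{k,i}(b_{k,i}-p_i).
$$
Draw all randomness in advance. Let $\mathcal G_{k,j}$ be generated by $b_{k,j}+\pi_{k,j}\in\mathbb Z_3$ together with all underlying random variables other than $b_{k,j}$ and $\pi_{k,j}$. Since $\pi_{k,j}$ is uniform, $\mathbb E[b_{k,j}\mid\mathcal G_{k,j}]=p_j$.

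Until $a_j$ is given or $k$ is exposed, the interaction depends on $(b_{k,j},\pi_{k,j})$ only through their sum. Thus $U_{k,j}$ and $s'_{k,1},\dots,s'_{k,j-1}$ are $\mathcal G_{k,j}$-measurable. It follows that $(s'_{k,j})_j$ is a mean-zero martingale whose increments have variance at most $1$. Kolmogorov's inequality gives
$$
\mathbb P\Big(\max_j|s'_{k,j}|>3\nu\Big)\le\frac Q{9q}=\frac1{36}.
$$
The score of a client outside $I$ equals this martingale. The expected fraction of inactive clients is therefore at most $2/36$. Also, $\mathbb E|K^{-1}\sum_kb_{k,j}-p_j|\le K^{-1/2}\le1/36$. Combining these bounds with (13) gives
$$
\mathbb E|a_j-p_j|\le1/9.\tag{15}
$$

*Accurate answers raise the total score.* Condition on all underlying randomness except $p_j$ and $(b_{k,j})_k$. This fixes the active set of the block containing $j$. The answer $a_j$ is then a function of the active clients' bits $b_{k,j}$ alone. By Lemma 9 and (15),
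$$
\mathbb E\Big[a_j\sum_{k\text{ active}}(b_{k,j}-p_j)\Big]=2\,\mathbb E[p_ja_j]\ge2\Big(\frac13-\frac19\Big)=\frac49.
$$
Summing over $j$, the final scores satisfy $\mathbb E\sum_ks_k\ge q/9$.

*Only exposed clients can account for this rise.* We have $\mathbb Es'_{k,Q}=0$. The difference $s_k-s'_{k,Q}$ vanishes for $k\notin I$. For $k\in I$, it is the change in score after exposure, so it is at most $10\nu$. Hence
$$
q/9\le10\nu\,\mathbb E|I|,
$$
that is, $\mathbb E|I|\ge\sqrt q/90$. Together with (14), this proves the theorem. ∎
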